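\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\PR}{\mathrm{PR}}
\newcommand{\DPR}{\mathrm{DPR}}

\title{Under the Envelope:\\ A Short Proof of Convexity for the Performative Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a model influences the data on which it is evaluated, a convex loss can
give rise to a non-convex risk. Miller, Perdomo, and Zrnic found a sharp
condition that rules this out. Their proof, and a later one by Narang et al.,
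differentiate the risk through the model-dependent distribution. We give a
shorter proof that avoids this step: a single inequality exhibits the
performative risk as a pointwise maximum of convex functions. The argument uses
each hypothesis once, attains the optimal constant, and requires neither
densities nor differentiability of the risk. It also yields the refined theorem
for location-scale families, with no appeal to stochastic orders.
\end{abstract}

\section{Introduction}

A lender's scoring rule changes how applicants behave, and a traffic forecast
changes which roads people take. Performative prediction, introduced by Perdomo
et al.~\cite{perdomo}, accounts for such feedback by judging a model on the data
that its own deployment produces. The resulting objective is called the
\emph{performative risk}.

The model enters this objective twice, through the loss and through the
distribution. Even if each dependence is convex, their interaction can destroy
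convexity. The main theorem of Miller, Perdomo, and Zrnic~\cite{miller}
determines exactly how much curvature the interaction can remove, and thereby
when the tools of convex optimization are guaranteed to apply.

Their proof computes the gradient of the performative risk and checks that every
tangent plane lies below the graph. But there is no need to touch the graph with
planes. Any convex functions will do, and the hypotheses of the theorem already
supply suitable ones.

\subsection{Our Contributions}

Write $\D(\theta)$ for the distribution of data induced by the parameter
$\theta$, and $\ell(z;\theta)$ for the loss on a data point $z$. The
\emph{decoupled performative risk} and the performative risk are
\[
\DPR(\theta,\phi)=\E_{z\sim\D(\theta)}\ell(z;\phi),
\qquad
\PR(\theta)=\DPR(\theta,\theta).
\]
We give a short proof of the following result, which is Theorem~3.1
of~\cite{miller}.

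\begin{theorem}[Informal]
Consider a loss that is $\gamma$-strongly convex in $\theta$ and $\beta$-smooth
in $z$, and an $\varepsilon$-Lipschitz map $\D(\cdot)$. If $\DPR$ is convex in
its first argument, then $\PR$ has curvature at least
$\gamma-2\varepsilon\beta$. In particular, it is convex when
$2\varepsilon\beta\leq\gamma$, and this threshold cannot be improved.
\end{theorem}

The proof rests on one observation:
\begin{quote}
\emph{Freeze the parameter in the loss at $\phi$ and add an explicit quadratic.
The result lies below the performative risk and touches it at $\phi$.}
\end{quote}
The performative risk is therefore the upper envelope of these functions, and it
inherits their curvature. The same observation proves the second convexity
result of~\cite{miller}, their Theorem~3.3.

\begin{theorem}[Informal]
If $\D(\cdot)$ is a location-scale family and the loss is also
$\gamma_z$-strongly convex in $z$, then $\PR$ has curvature at least
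$\gamma-\beta^2/\gamma_z$, however large $\varepsilon$ is.
\end{theorem}

Both theorems, and the example showing sharpness, are due to Miller et al. Our
contribution is the envelope argument. We do not revisit their optimization
algorithms.

\subsection{Related Work}

The closest argument is the original one~\cite[Appendix~C.1]{miller}. It
expresses $\nabla\PR$ using the score $\nabla_\theta\log p_\theta$ of a density
for $\D(\theta)$. It then converts both the desired convexity of $\PR$ and the
assumed convexity of $\DPR(\cdot,\phi)$ into first-order inequalities, cancels
the score terms, and finishes with strong convexity of the loss and a
Wasserstein bound on expected gradients. We keep these last two estimates and
show that the steps before them can be dropped. The Wasserstein bound goes back
to~\cite{perdomo}; see also~\cite{drusvyatskiy}.

Narang et al.~\cite[Theorem~5]{narang} give a different proof, in the more
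general setting of games. They split the gradient into a loss part and a
distribution part, and bound the failure of monotonicity of each. This takes a
differentiability assumption and an additional lemma for the distribution part,
neither of which is needed here. Wood and Dall'Anese~\cite{wood} extend the
theorem to saddle point problems, and Zhao~\cite{zhao} adapts the
score-function argument to weaker notions of convexity. Recent work of Lee and
Zrnic~\cite{lee} invokes the original theorem, which is also presented in the
surveys~\cite{hardt,kehrenberg}.

For location-scale families, the proof in~\cite{miller} passes through the
convex order, a martingale coupling, and a strongly convex refinement of that
order. We instead generate all the distributions from one noise variable. This
device is familiar: \cite{miller} uses it to bound Wasserstein distances,
and~\cite{cyffers,deceptive} use it to obtain convexity under other hypotheses.

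Finally, proving convexity by exhibiting a maximum of convex functions is
classical~\cite[Theorem~5.5]{rockafellar}. We are not aware of an earlier
application of it to these two theorems.

\subsection{Additional Preliminaries}

Parameters lie in a convex set $\Theta\subseteq\R^d$, data points lie in
$\cZ=\bigcup_{\theta\in\Theta}\operatorname{supp}\D(\theta)\subseteq\R^m$, and
$\|\cdot\|$ is the Euclidean norm. The expected losses and gradients appearing
in the assumptions are understood to be finite. The distance $W_1(P,Q)$ is the
infimum of $\E\|z-z'\|$ over all couplings of $z\sim P$ and $z'\sim Q$. The map
$\D(\cdot)$ is \emph{$\varepsilon$-sensitive} if
\begin{equation}
W_1(\D(\theta),\D(\phi))\leq\varepsilon\|\theta-\phi\|
\qquad\text{for all }\theta,\phi\in\Theta.
\tag{A1}\label{A1}
\end{equation}

For $\lambda\in\R$ of either sign, a function $f$ on $\Theta$ is
\emph{$\lambda$-convex} if $f-\frac\lambda2\|\cdot\|^2$ is convex. A pointwise
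maximum $f=\max_i f_i$ of $\lambda$-convex functions is $\lambda$-convex. To see
this, subtract $\frac\lambda2\|\cdot\|^2$ to reduce to $\lambda=0$, and choose
$i$ attaining the maximum at $\bar\theta=\alpha\theta+(1-\alpha)\theta'$. Then
\[
f(\bar\theta)=f_i(\bar\theta)
\leq\alpha f_i(\theta)+(1-\alpha)f_i(\theta')
\leq\alpha f(\theta)+(1-\alpha)f(\theta').
\]

\section{Contrasting Convexity and Differentiability}

Besides brevity, there is a second reason to avoid the gradient of the
performative risk: the hypotheses of the theorem do not ensure that it exists.

\begin{proposition}\label{prop:kink}
Let $\ell(z;\theta)=\frac12(z-\theta)^2$ and $\Theta=[-1,1]$. For every
$\varepsilon>0$ there is an $\varepsilon$-sensitive map for which $\DPR$ is
convex in its first argument and $\PR$ is not differentiable at $0$.
\end{proposition}

\begin{proof}
Take $\D(\theta)$ to be the point mass at $2+\varepsilon|\theta|$. This map is
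$\varepsilon$-sensitive. The function
$\DPR(\theta,\phi)=\frac12(2-\phi+\varepsilon|\theta|)^2$ is convex in $\theta$,
since the square of a nonnegative convex function is convex. The one-sided
derivatives of $\PR$ at $0$ are $-2\pm2\varepsilon$.
\end{proof}

This problem meets all the hypotheses of Theorem~\ref{thm:main} below, with
$\gamma=\beta=1$. A proof based on densities or on $\nabla\PR$ needs a further
step to cover it, such as a passage to subgradients. The envelope argument
applies as it stands.

\section{Convexity of the Performative Risk}

We use the assumptions of~\cite{miller}, with the same labels. The loss is
\emph{$\beta$-smooth in $z$} if, for all $\phi\in\Theta$ and $z,z'\in\cZ$,
\begin{equation}
\|\nabla_\theta\ell(z;\phi)-\nabla_\theta\ell(z';\phi)\|\leq\beta\|z-z'\|.
\tag{A2}\label{A2}
\end{equation}
Strong convexity in the parameter is required only in expectation. The loss is
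\emph{$\gamma$-strongly convex in $\theta$} if, for all
$\theta_0,\theta,\phi\in\Theta$,
\begin{equation}
\DPR(\theta_0,\theta)\geq\DPR(\theta_0,\phi)
+\E_{z\sim\D(\theta_0)}\nabla_\theta\ell(z;\phi)^\top(\theta-\phi)
+\frac\gamma2\|\theta-\phi\|^2.
\tag{A3a}\label{A3a}
\end{equation}
\emph{Mixture dominance} asks that, for all $\theta,\theta',\phi\in\Theta$ and
$\alpha\in(0,1)$,
\begin{equation}
\DPR(\alpha\theta+(1-\alpha)\theta',\phi)
\leq\E_{z\sim\alpha\D(\theta)+(1-\alpha)\D(\theta')}\ell(z;\phi).
\tag{A4}\label{A4}
\end{equation}
The right-hand side equals
$\alpha\DPR(\theta,\phi)+(1-\alpha)\DPR(\theta',\phi)$, so \eqref{A4} says
exactly that each function $\DPR(\cdot,\phi)$ is convex.

\begin{theorem}[{\cite[Theorem~3.1]{miller}}]\label{thm:main}
Under \eqref{A1}, \eqref{A2}, \eqref{A3a}, and \eqref{A4}, the function $\PR$ is
$\lambda$-convex on $\Theta$, where $\lambda=\gamma-2\varepsilon\beta$.
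\end{theorem}

\begin{proof}
Let $\theta,\phi\in\Theta$ and put
$g_\phi=\E_{z\sim\D(\phi)}\nabla_\theta\ell(z;\phi)$. Average \eqref{A2} over a
coupling of $\D(\theta)$ and $\D(\phi)$, take the infimum over couplings, and
apply \eqref{A1}:
\begin{equation}\label{eq:shift}
\Big\|\E_{z\sim\D(\theta)}\nabla_\theta\ell(z;\phi)-g_\phi\Big\|
\leq\beta\,W_1(\D(\theta),\D(\phi))
\leq\varepsilon\beta\|\theta-\phi\|.
\end{equation}
So in \eqref{A3a} with $\theta_0=\theta$, replacing the expected gradient by
$g_\phi$ costs at most $\varepsilon\beta\|\theta-\phi\|^2$:
\begin{equation}\label{eq:minorant}
\PR(\theta)\;\geq\;M_\phi(\theta)
:=\DPR(\theta,\phi)+g_\phi^\top(\theta-\phi)+\frac\lambda2\|\theta-\phi\|^2.
\end{equation}
Equality holds when $\phi=\theta$, hence $\PR=\max_{\phi\in\Theta}M_\phi$. Each
$M_\phi$ is $\lambda$-convex by \eqref{A4}, and therefore so is their maximum.
\end{proof}

The constant is optimal. We include the example
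of~\cite[Proposition~2.1]{miller} for completeness.

\begin{example}
On $\Theta=\R^d$, let $\D(\theta)$ be the point mass at $\varepsilon\theta$, and
let $\ell(z;\theta)=\frac\gamma2\|\theta\|^2-\beta\theta^\top z$. Conditions
\eqref{A1}, \eqref{A2}, \eqref{A3a}, and \eqref{A4} all hold with equality, and
$\PR(\theta)=\frac12(\gamma-2\varepsilon\beta)\|\theta\|^2$. Thus the four
conditions guarantee convexity if and only if $2\varepsilon\beta\leq\gamma$.
\end{example}

More can be said when the loss also has curvature in the data. The loss is
\emph{$\gamma_z$-strongly convex in $z$}, for $\gamma_z\geq0$, if for all
$\phi\in\Theta$ and $z,z'\in\cZ$,\footnote{The corresponding display
in~\cite{miller} has $z'-z$ in the linear term. We use the standard sign, as the
proofs there do.}
\begin{equation}
\ell(z;\phi)\geq\ell(z';\phi)+\nabla_z\ell(z';\phi)^\top(z-z')
+\frac{\gamma_z}2\|z-z'\|^2.
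\tag{A3b}\label{A3b}
\end{equation}
The map $\D(\cdot)$ is a \emph{location-scale family} if $\D(\theta)$ is the law
of
\begin{equation}\label{eq:ls}
z_\theta=(\Sigma_0+\Sigma(\theta))\,\xi+\mu_0+\mu\theta,
\end{equation}
where $\Sigma(\cdot)$ and $\mu$ are linear and $\xi$ is a fixed random vector
with mean zero and covariance $\Sigma_\xi$. Set
\[
\sigma^2=\min_{\|h\|=1}\|\mu h\|^2
+\min_{\|h\|=1}\big\|\Sigma_\xi^{1/2}\Sigma(h)^\top\big\|_F^2.
\]

\begin{theorem}[{\cite[Theorem~3.3]{miller}}]\label{thm:ls}
Let $\D(\cdot)$ be a location-scale family. Under \eqref{A1}, \eqref{A2},
\eqref{A3a}, and \eqref{A3b}, the function $\PR$ is $\lambda$-convex on
$\Theta$, where
\[
\lambda=\max\big\{\gamma-\beta^2/\gamma_z,\;
\gamma-2\varepsilon\beta+\gamma_z\sigma^2\big\}.
\]
The first entry is omitted when $\gamma_z=0$.
\end{theorem}

Here $\DPR(\cdot,\phi)$ remains convex after we subtract
$\frac{\gamma_z}2\E\|z_\theta-z_\phi\|^2$, and this spare term offsets the error
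in \eqref{eq:shift}. Appendix~\ref{app:proofs} gives the details. Unlike the
martingale coupling of~\cite{miller}, the proof does not invert
$\Sigma_0+\Sigma(\theta)$, so this matrix may be singular.

\section{Discussion and Future Work}

The identity $\PR=\max_\phi M_\phi$ was derived without mixture dominance, which
enters only in the last sentence of the proof. Other information about the
distribution map can be inserted at the same place. For instance, if \eqref{A4}
is replaced by $\kappa$-convexity of every $\DPR(\cdot,\phi)$, for some
$\kappa\in\R$, then $\PR$ is $(\kappa+\gamma-2\varepsilon\beta)$-convex. A
sufficiently curved loss thus tolerates a bounded failure of mixture dominance.

The argument concerns a single objective, so it does not recover the
monotonicity theorem for games in~\cite{narang}. It would be interesting to find
an equally direct proof in that setting.

\begin{thebibliography}{99}

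\bibitem{cyffers}
E.~Cyffers, M.~S. Pydi, J.~Atif, and O.~Capp\'e.
Optimal classification under performative distribution shift.
In \emph{NeurIPS}, 2024. arXiv:2411.02023.

\bibitem{drusvyatskiy}
D.~Drusvyatskiy and L.~Xiao.
Stochastic optimization with decision-dependent distributions.
\emph{Mathematics of Operations Research}, 2023.

\bibitem{hardt}
M.~Hardt and C.~Mendler-D\"unner.
Performative prediction: Past and future.
arXiv:2310.16608, 2023.

\bibitem{kehrenberg}
T.~Kehrenberg, J.~Sanguino, J.~A. Lozano, and N.~Quadrianto.
Dissecting performative prediction: A comprehensive survey.
arXiv:2602.10176, 2026.

\bibitem{lee}
J.~Lee and T.~Zrnic.
Partially performative prediction.
arXiv:2606.07890, 2026.

\bibitem{miller}
J.~Miller, J.~C. Perdomo, and T.~Zrnic.
Outside the echo chamber: Optimizing the performative risk.
In \emph{ICML}, 2021. arXiv:2102.08570.

\bibitem{narang}
A.~Narang, E.~Faulkner, D.~Drusvyatskiy, M.~Fazel, and L.~J. Ratliff.
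Multiplayer performative prediction: Learning in decision-dependent games.
arXiv:2201.03398, 2022.

\bibitem{perdomo}
J.~C. Perdomo, T.~Zrnic, C.~Mendler-D\"unner, and M.~Hardt.
Performative prediction.
In \emph{ICML}, 2020. arXiv:2002.06673.

\bibitem{rockafellar}
R.~T. Rockafellar.
\emph{Convex Analysis}.
Princeton University Press, 1970.

\bibitem{deceptive}
\emph{Strategically deceptive model deployment in performative prediction}.
arXiv:2506.09044, 2025.

\bibitem{wood}
K.~Wood and E.~Dall'Anese.
Stochastic saddle point problems with decision-dependent distributions.
arXiv:2201.02313, 2022.

\bibitem{zhao}
Y.~Zhao.
Optimizing the performative risk under weak convexity assumptions.
arXiv:2209.00771, 2022.

\end{thebibliography}

\appendix
\section{Deferred Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:ls}]
Generate every $z_\theta$ in \eqref{eq:ls} from the same $\xi$, and define
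\[
C_\phi(\theta)
=\E\Big[\ell(z_\theta;\phi)-\frac{\gamma_z}2\|z_\theta-z_\phi\|^2\Big].
\]
Fix a value of $\xi$ in the support of its law. Then $\theta\mapsto z_\theta$ is
affine, and its image is a convex subset of $\cZ$, because a continuous map
sends the support of a measure into the support of its push-forward. On this
subset, $z\mapsto\ell(z;\phi)-\frac{\gamma_z}2\|z-z_\phi\|^2$ is convex by
\eqref{A3b}. Averaging over $\xi$ shows that $C_\phi$ is convex.

Write $r=\|\theta-\phi\|$, $w=W_1(\D(\theta),\D(\phi))$, and
$s=(\E\|z_\theta-z_\phi\|^2)^{1/2}$. Combining \eqref{A3a} at $\theta_0=\theta$
with the first inequality in \eqref{eq:shift}, which uses only \eqref{A2}, gives
\begin{equation}\label{eq:lsminorant}
\PR(\theta)\geq C_\phi(\theta)+g_\phi^\top(\theta-\phi)
+\tfrac12\big(\gamma r^2-2\beta wr+\gamma_zs^2\big).
\end{equation}
We bound the expression in parentheses in two ways. The pair
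$(z_\theta,z_\phi)$ is a coupling, so $w\leq s$. When $\gamma_z>0$, completing
the square yields
\[
\gamma r^2-2\beta wr+\gamma_zs^2
\geq\gamma r^2-2\beta sr+\gamma_zs^2
\geq(\gamma-\beta^2/\gamma_z)\,r^2.
\]
Next, since $\xi$ has mean zero,
$s^2=\|\mu(\theta-\phi)\|^2+\|\Sigma_\xi^{1/2}\Sigma(\theta-\phi)^\top\|_F^2
\geq\sigma^2r^2$. Together with $w\leq\varepsilon r$, this yields
\[
\gamma r^2-2\beta wr+\gamma_zs^2
\geq(\gamma-2\varepsilon\beta+\gamma_z\sigma^2)\,r^2.
\]
The last term of \eqref{eq:lsminorant} is therefore at least
$\frac\lambda2r^2$. Since $C_\theta(\theta)=\PR(\theta)$, we obtain
\[
\PR(\theta)=\max_{\phi\in\Theta}
\Big\{C_\phi(\theta)+g_\phi^\top(\theta-\phi)
+\frac\lambda2\|\theta-\phi\|^2\Big\},
\]
which is a maximum of $\lambda$-convex functions.
\end{proof}

\end{document}
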